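# Worst-Case Counterfactual Error of Diffusion-Based Causal Models with Exact Scores

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how wrong the counterfactuals of a diffusion-based causal model (DCM) can be at a node of dimension $m\ge2$, when the scores are exact and DDIM is run in continuous time to infinite noise. Our mechanisms are gradients of convex functions of uniform noise, a class in which counterfactuals are identifiable. If the coordinates are standardized before encoding, the DCM can rearrange the exogenous noise by any measure-preserving map, to any $L^2$ accuracy. Its mean squared error can then approach four times the variance in every coordinate, which is the largest possible value. Without standardization, both statements hold for $m-1$ coordinates, but arbitrary rearrangement of all $m$ is impossible. The reason is that the total covariance between noise and latent is then at least an absolute constant, a bound that is tight up to a constant factor in every dimension.

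## 1 Introduction

A counterfactual query in a structural causal model (SCM) asks what a given unit would have experienced under other parent values. The DCM of Chao et al. (2023) answers it by encoding the observed node with a denoising diffusion implicit model (DDIM; Song et al., 2021) and decoding under the new parents.

For vector-valued nodes, Chao et al. bound the counterfactual error by the reconstruction error under four assumptions. Three are natural: the latent is independent of the parents, and the mechanism and the encoder each have positive definite Jacobians. The fourth makes the map from noise to latent a scaled rigid motion. The authors acknowledge that it is restrictive and anticipate refinements. We ask what remains without it, for the encoder that a perfectly trained DCM uses.

**Our Contributions.** All results concern the exact-score, continuous-time, infinite-noise limit of a DCM, with uniform noise and mechanisms that are gradients of convex functions.

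**(1)** [Section 3] We describe the DDIM encoder of a family of thin, layered distributions. The estimates are uniform in the number of layers.

**(2)** [Section 4] For $m\ge2$ and standardized coordinates, abduction can approximate any measure-preserving rearrangement of the noise. The estimate can have correlation arbitrarily close to $-1$ with the truth in every coordinate. In raw units the same happens in $m-1$ coordinates. Reconstruction is exact, and the three natural assumptions hold once one latent coordinate is multiplied by a constant.

**(3)** [Section 4.1] In raw units, the noise $U$ and the latent $Z$ always satisfy $\mathbb E\langle U,Z\rangle\ge1/1500$. Coordinatewise recovery of the noise gives $m/(2\sqrt\pi)$, whereas our examples give at most $1/(2\sqrt\pi)+\varepsilon$. It follows that the last coordinate cannot be added to the raw-unit rearrangement theorem.

**Related Work.** Nasr-Esfahany and Kiciman (2023) construct observationally equivalent multivariate SCMs with different counterfactuals. Closest to our question, Wu et al. (2025) prove recovery when the noise-to-latent maps are monotone triangular or are convex gradients. Their Proposition V.8 exhibits smooth encoders for which an independent latent does not give recovery. We go further in three respects: the SCM lies in an identifiable class, the encoder is the one dictated by DDIM, and the error is extremal. Convex-gradient mechanisms are studied by Ribeiro et al. (2025), De Lara and Ganassali (2025) and Braun et al. (2026).

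The exact DDIM encoder is the inverse of the heat-flow map of Kim and Milman (2012). Khrulkov et al. (2023) conjectured that it is an optimal transport map, and Lavenant and Santambrogio (2022) disproved this. Han and Lee (2026) compare the assignments made by flow matching and by optimal transport. Our results determine, up to a constant, how small the total covariance between the two encodings can be.

We borrow several ideas. Products of positive definite factors can rotate (Ballantine, 1968; Abdelgalil and Georgiou, 2026), although the factors there are freely chosen. Anisotropic scaling turns optimal transport into triangular transport (Carlier et al., 2010). The proof of Theorem 3 replaces a flow by a noisy sample with the same law, as in Liu et al. (2023), and then uses Le Cam's two-point method.

## 2 Preliminaries

**Notation.** Let $Q=(0,1)^m$, $[n]=\{1,\dots,n\}$ and $\mathbf 1=(1,\dots,1)$. We write $u=(u',u_m)$ with $u'\in\mathbb R^{m-1}$. The standard Gaussian measure is $\gamma$, and $\xi\sim\gamma$ is independent of everything else. The normal distribution function $\Phi$ acts coordinatewise, and $\|W\|=(\mathbb E|W|^2)^{1/2}$. A matrix $A$ is p.d. if $v^\top Av>0$ for all $v\ne0$.

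**Structural Causal Models.** The parent $X_{\rm pa}$ is uniform on $\{0,1\}$, and the noise $U$ is uniform on $Q$ and independent of it. When $X_{\rm pa}=p$, the node is $X=f_p(U)$. We call the SCM *convex-gradient* if each $f_p:Q\to\mathbb R^m$ is a square-integrable smooth diffeomorphism with symmetric p.d. Jacobian. By (F1) below, the observational distribution determines $f_0$ and $f_1$ within this class.

Given invertible encoders $g_p$ and decoders $g_p^{-1}$, put $q_p=g_p\circ f_p$. The *drift* is
$$D=q_1^{-1}\circ q_0 .$$
A unit observed under $p=0$ has counterfactual $X^{\rm CF}=f_1(U)$ under $p=1$, and the model returns $\hat X=f_1(D(U))$. We measure the error in coordinate $j$ by
$$\mathrm{err}_j=\mathbb E(\hat X_j-X_j^{\rm CF})^2\big/\operatorname{Var}(X_j^{\rm CF}).$$

Theorem 2 of Chao et al., stated for $m\ge3$, gives $D=\mathrm{id}$ under the following assumptions.

- **A1.** The latent is independent of $X_{\rm pa}$.
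- **A2.** Each $f_p$ is invertible and differentiable, with p.d. Jacobian.
- **A3.** Each $g_p$ is invertible and differentiable, with p.d. Jacobian.
- **A4.** $Jq_p=c(p)A$ for scalars $c(p)$ and an orthogonal matrix $A$.

Under A1, the drift preserves the uniform measure. Then $\hat X$ and $X^{\rm CF}$ have the same law, so $\mathrm{err}_j=2-2\operatorname{Corr}(\hat X_j,X_j^{\rm CF})\le4$.

**Diffusion Models.** Let $\rho_\sigma$ be the density of $X+\sigma\xi$, and let $M_\sigma(x)=\mathbb E[X\mid X+\sigma\xi=x]$. In the variables $x=X^t/\sqrt{\alpha_t}$ and $\sigma^2=(1-\alpha_t)/\alpha_t$, DDIM with the optimal network is Euler's scheme for
$$\frac{dx}{d\sigma}=-\sigma\nabla\log\rho_\sigma(x)=\frac{x-M_\sigma(x)}{\sigma}.\tag{1}$$
We call the law of $X$ *admissible* if:

- it has a smooth positive density, finite second moment and finite Fisher information;
- the flow of (1) consists of diffeomorphisms $\Psi_\sigma$, with $\Psi_\sigma(X)$ distributed as $X+\sigma\xi$;
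- $\Psi_\sigma/\sigma$ converges pointwise, as $\sigma\to\infty$, to a diffeomorphism $\mathsf{Enc}$.

Then $\mathsf{Enc}(X)\sim\gamma$, and translating the data does not change the latent.

The *raw ideal DCM* takes $g_p$ to be $\mathsf{Enc}$ for the law of $X$ given $X_{\rm pa}=p$. The *standardized ideal DCM* first rescales each coordinate of $X$ to mean zero and variance one in the observational distribution. Chao et al. similarly normalize the variance of their scalar synthetic nodes. Both models satisfy A1 and reconstruct exactly.

**Facts Used.**

- **(F1)** If $\mu$ has finite second moment, an a.e. unique gradient $f$ of a convex function satisfies $f(U)\sim\mu$. The pair $(U,f(U))$ is the unique coupling maximizing $\mathbb E\langle U,X\rangle$ (Brenier, 1991). If $\mu$ has a smooth positive density, then $f:Q\to\mathbb R^m$ is a smooth diffeomorphism (Cordero-Erausquin and Figalli, 2019, Corollary 5).
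- **(F2)** Every measure-preserving map of a cube is an $L^2$ limit of maps that permute, by translations, the subcubes of increasingly fine regular grids (see Brenier and Gangbo, 2003).
- **(F3)** For every unit vector $e$, the density of $\langle U,e\rangle$ is at most $\sqrt2$ (Ball, 1986).

## 3 Layered Distributions and Their Encodings

Our examples store information about $m-1$ thin coordinates in the fine digits of one wide coordinate.

A *profile* is a function $w(y,t)=\prod_{j<m}w_j(y_j,t)$ on $\mathbb R^{m-1}\times\mathbb R$ whose factors have the following properties. They are smooth, bounded below by a positive constant, and bounded together with each of their derivatives. They have a common period in $t$, and $\int w_j(\cdot,t)\,d\gamma=1$ for every $t$. For $s\ge1$, let $\mu(w,s)$ be the law of $(Y,T)$, where $T\sim\mathcal N(0,s^2)$ and $Y$ given $T=t$ has law $w(y,t)\gamma(dy)$.

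The next lemma says that DDIM nearly preserves the position of $T$ within its period, however many periods the data span.

**Lemma 1.** *For each profile $w$ there is a constant $C$ such that the following holds for all $s\ge1$ and $0<\delta_1,\dots,\delta_{m-1}\le\delta\le1$. If $(Y,T)\sim\mu(w,s)$, then the law of $(\delta_1Y_1,\dots,\delta_{m-1}Y_{m-1},T)$ is admissible. The map*
$$F(y,t)=\operatorname{diag}(I,s)\,\mathsf{Enc}(\delta_1y_1,\dots,\delta_{m-1}y_{m-1},t)$$
*has two properties.*

*(a) $|F_m(y,t)-t|\le C\delta(1+|y|)$.*

*(b) If $\lambda\ge C$, $\delta\le1/(C\lambda)$ and $\alpha,\beta>0$, then $\operatorname{diag}(I,\lambda^2\beta/\alpha)\,JF\,\operatorname{diag}(\alpha I,\beta)$ is p.d. everywhere.*

**Profiles from Boxes.** Let $J_1,\dots,J_n$ be disjoint open intervals in one period. Assign to $J_\ell$ a box $B_\ell=\prod_jA_{\ell j}\subset(0,1)^{m-1}$. Choose $\eta\in(0,1)$ and bump functions $b_\ell\in C_c^\infty(J_\ell)$ with $0\le b_\ell<1$, and set
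$$\kappa_A(y)=\frac{\mathbb P\big(\Phi(\sqrt{1-\eta^2}\,y+\eta\xi_1)\in A\big)}{|A|},\qquad w(y,t)=\prod_{j<m}\Big(1+\sum_\ell b_\ell(t)\big(\kappa_{A_{\ell j}}(y_j)-1\big)\Big).\tag{2}$$
Extended periodically, $w$ is a profile, and $w\le\max_\ell|B_\ell|^{-1}$. For $t\in J_\ell$, let $\eta\to0$ and $b_\ell(t)\to1$. The law of $\Phi(Y)$ given $T=t$ then tends in total variation to the uniform law on $B_\ell$.

## 4 Lower Bounds on Counterfactual Error

We say that A3 holds *after latent rescaling* if, for some $\Lambda>0$, both maps $\operatorname{diag}(I,\Lambda)g_p$ have p.d. Jacobians everywhere. This rescaling, undone in the decoder, affects neither A1, nor reconstruction, nor any counterfactual estimate. Proofs are in Appendix A.

**Theorem 1.** *Let $m\ge2$ and $\varepsilon>0$, and let $S:Q\to Q$ preserve the uniform measure. There is a convex-gradient SCM whose standardized ideal DCM satisfies A1, A2 and, after latent rescaling, A3, and has*
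$$\|D(U)-S(U)\|\le\varepsilon .$$
*For $S(u)=\mathbf 1-u$, the SCM can be chosen so that also $\mathrm{err}_j\ge4-\varepsilon$ for every $j\in[m]$.*

Theorem 1 exploits the change of units made by standardization. The next result needs no change of units.

**Theorem 2.** *Let $m\ge2$ and $\varepsilon>0$, and let $S$ preserve the uniform measure on $(0,1)^{m-1}$. There is a convex-gradient SCM whose raw ideal DCM satisfies A1, A2 and, after latent rescaling, A3, and for which:*

1. *$\|D(U)-(S(U'),U_m)\|\le\varepsilon$.*
2. *The true effect is negligible: $\mathbb E(f_1(U)_j-f_0(U)_j)^2\le\varepsilon\operatorname{Var}(f_1(U)_j)$ for all $j$.*
3. *One coordinate of $Z=q_0(U)$ nearly determines the noise: $\|\Phi^{-1}(U)-G(Z_m)\|\le\varepsilon$ for some $G:\mathbb R\to\mathbb R^m$.*

*For $S(u')=\mathbf 1-u'$, the SCM can be chosen so that also $\mathrm{err}_j\ge4-\varepsilon$ for every $j<m$.*

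**Discussion on Theorems 1 and 2.**

**(1)** The constant $4$ is sharp by Section 2. Predicting the interventional mean has $\mathrm{err}_j=1$, and an independent interventional sample has $\mathrm{err}_j=2$. Both ignore the factual observation, and both do better.

**(2)** The reconstruction error is zero. So A1–A3 give no bound on counterfactual error that vanishes with the reconstruction error, even for DDIM.

**(3)** The data contain the answer. Encoding with the inverse of the optimal transport map from the cube gives the exact counterfactual in every one of these SCMs.

The affected coordinates in Theorem 2 are thin. Its third conclusion also produces a large Euclidean error.

**Corollary 1.** *For $m\ge2$ and $\varepsilon>0$, there is a convex-gradient SCM with $X^{\rm CF}\sim\mathcal N(0,I_m)$ whose raw ideal DCM has $\mathbb E|\hat X-X^{\rm CF}|^2\ge2(m-1)-\varepsilon$.*

### 4.1 What DDIM Always Retains in Raw Units

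Theorem 2 leaves one coordinate of the noise in place. Some restriction of this kind is necessary.

**Theorem 3.** *Let $m\ge1$, and let $f:Q\to\mathbb R^m$ be a smooth diffeomorphism with symmetric p.d. Jacobian. Assume that $X=f(U)$ has an admissible law, and put $Z=\mathsf{Enc}(X)$. Then*
$$\mathbb E\langle U,Z\rangle\ge\frac1{1500}.$$

The constant depends on neither the dimension nor the conditioning of $f$.

**Corollary 2.** *Let $m\ge2$.*

*(a) The infimum of $\mathbb E\langle U,Z\rangle$ over the maps $f$ in Theorem 3 lies in $[1/1500,\,1/(2\sqrt\pi)]$.*

*(b) For every convex-gradient SCM with admissible conditional laws, the raw ideal DCM satisfies*
$$\|D(U)-(\mathbf 1-U)\|\ge\frac1{750\sqrt m}.$$

Thus a raw ideal DCM can reflect $m-1$ noise coordinates to any accuracy, but it cannot do so for all $m$.

## 5 Concluding Remarks

For vector-valued nodes, exact scores, exact inversion, an independent latent and an identifiable mechanism still permit the largest possible counterfactual error. A replacement for A4 must therefore restrict the data further or change the encoder.

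Our results have limitations. They concern the ideal DCM, and we claim nothing about a particular trained network or step count. The examples become ill-conditioned as $\varepsilon\to0$, so good bounds under uniform conditioning remain possible. We verify A3 only after latent rescaling, and the encoder Jacobians need not be symmetric. We do not know the best constant in Theorem 3, or whether the factor $m^{-1/2}$ in Corollary 2(b) is needed.

## Appendix A: Missing Details from Sections 3 and 4

We use freely that convergence in probability, together with bounded fourth moments, implies convergence in $L^2$.

### Proof of Lemma 1

All constants depend only on $w$. Put
$$r_j=\frac{\delta_j}{\sqrt{\delta_j^2+\sigma^2}},\qquad r=\frac{s}{\sqrt{s^2+\sigma^2}},\qquad \tau=r\sigma,$$
and use the coordinates $\zeta_j=r_jx_j/\delta_j$ for $j<m$ and $\theta=rx_m$. At $\sigma=0$ these are $(y,t)$. By Gaussian conditioning, the density of the noised data in these coordinates, relative to $\gamma\otimes\mathcal N(0,s^2)$, is
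$$w_\sigma(\zeta,\theta)=\mathbb E\,w\Big(\big(r_j\zeta_j+\sqrt{1-r_j^2}\,\xi_j\big)_{j<m},\ r\theta+\tau\xi_m\Big).\tag{3}$$
Equation (1) becomes
$$\dot\zeta_j=-\frac{\sigma}{\delta_j^2+\sigma^2}\,\partial_j\log w_\sigma,\qquad\dot\theta=-\sigma r^2\,\partial_\theta\log w_\sigma.\tag{4}$$

*Derivative bounds.* Each $\zeta_j$-derivative of (3) produces a factor $r_j$. A $t$-derivative of a periodic function has mean zero over a period, so Gaussian smoothing at scale $\tau$ damps it by $Ce^{-c\tau^2}$. Hence taking one or more $\theta$-derivatives produces a factor at most $C\omega$, where $\omega=re^{-c\tau^2}$. Since $w_\sigma\ge\inf w>0$, the derivatives of $\log w_\sigma$ obey the same bounds.

We also have
$$\int_0^\infty\frac{\sigma r_j}{\delta_j^2+\sigma^2}\,d\sigma=1,\qquad\int_0^\infty r^2\omega\,d\sigma\le C,\qquad\int_0^\infty\sigma r^2\omega\,d\sigma\le C.\tag{5}$$
The second bound follows from $d\tau=r^3d\sigma$. For the third, $\sigma\le\sqrt2\,\tau$ on $\{\sigma\le s\}$, and the remaining range contributes at most $e^{-cs^2/2}\int_0^\infty\sigma r^3d\sigma=s^2e^{-cs^2/2}$.

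*Admissibility.* By (5), the supremum norms of the field (4) and of each of its spatial derivatives are integrable in $\sigma$. Its flow therefore converges to a smooth diffeomorphism, which is $F$. The flow transports the stated laws, because they solve its continuity equation. The second moment and the Fisher information are finite, because $w$ and $\nabla\log w$ are bounded.

*Part (a).* For fixed $\theta$ and $\sigma$, the function $y\mapsto\mathbb E\,\partial_tw(y,r\theta+\tau\xi_m)$ has $\gamma$-mean zero and Lipschitz constant at most $Ce^{-c\tau^2}$. Comparing its argument in (3) with $\xi'$ gives
$$|\partial_\theta w_\sigma|\le C\omega(1+|\zeta|)\max_jr_j\le C\omega(1+|\zeta|)\,\delta/\sigma.$$
Along the flow, $|\zeta|\le|y|+C$ by (5). Integrating the equation for $\theta$ and using the second bound in (5) proves (a).

*Part (b).* The Jacobian of the flow solves $\dot J=KJ$ with $J(0)=I$, where $K$ is the Jacobian of the field along a trajectory. Every entry of $K$ has absolute integral at most $C$. Two kinds of entries have absolute integral at most $C\delta$.

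First, for $j<m$, we have $|K_{mj}|\le C\sigma r^2\omega r_j\le C\delta r^2\omega$.

Second, let $j,k<m$ be distinct, and define $\tilde w_\sigma$ by deleting $\tau\xi_m$ from (3). For each $\theta$ this is a product of functions of the individual $\zeta_j$, so $\partial_j\partial_k\log\tilde w_\sigma=0$. The difference $w_\sigma-\tilde w_\sigma$ is $O(\tau)$. So are its $\zeta$-derivatives, with the corresponding factors $r_j$. Therefore
$$|\partial_j\partial_k\log w_\sigma|\le Cr_jr_k\sigma\le C\delta r_j,$$
and (5) gives the claim for $K_{jk}$.

The remaining entries of $K$ lie on the diagonal or in the last column. By Grönwall's inequality,
$$JF=\begin{pmatrix}A&v\\0&c_0\end{pmatrix}+O(\delta)$$
uniformly. Here $A$ is diagonal, its diagonal entries and $c_0$ lie in $[1/C,C]$, and $|v|\le C$.

With $H=\operatorname{diag}(I,\lambda)$, we get $H\,JF\,H^{-1}=\operatorname{diag}(A,c_0)+O(1/\lambda+\lambda\delta)$. This is p.d. under the stated conditions, after enlarging $C$. The matrix in (b) equals $E(H\,JF\,H^{-1})E$ for $E=\operatorname{diag}(\sqrt\alpha\,I,\lambda\beta/\sqrt\alpha)$, so it is p.d. too. ∎

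### Proof of Theorem 1

We choose parameters $N,L,a,R$ in this order.

*Step 1: two rankings of the noise.* By (F2), choose a large $N$ and a permutation $\pi$ of the $N^m$ grid subcubes $Q_i$ that approximates $S$. Let $k(i)\in[N]$ be the position of $Q_i$ along the last axis. For $L\ge N$, cut each $Q_i$ along the first axis into congruent cells $C(i,1),\dots,C(i,L)$, in order. There are $n=LN^m$ cells.

Give $C(i,h)$ the *level* $h+k(i)$ when $p=0$, and the level $L+1-h+k(i)$ when $p=1$. For each $p$, rank the cells by level. Break ties by $\pi(i)$ when $p=0$, and by $i$ when $p=1$.

The two rankings have equally many cells on each level. Each of the levels $N+1,\dots,L+1$ contains exactly one cell of every subcube. Hence, for all but a fraction $N/L$ of the ranks $\ell$,
$$\text{if cell }\ell\text{ for }p=0\text{ lies in }Q_i,\text{ then cell }\ell\text{ for }p=1\text{ lies in }Q_{\pi(i)}.\tag{6}$$

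Let $\ell_p(u)$ be the rank of the cell containing $u$. With $\{\cdot\}$ denoting the fractional part, set
$$V_p(u)=\Phi^{-1}\Big(\frac{\ell_p(u)-1+\{Nu_m\}}{n}\Big).$$
Then $V_p(U)$ is standard normal. It is strictly increasing in $u_m$, because moving up one cell increases the level. Given $V_p(U)$, the vector $U'$ is uniform on the base of the corresponding cell.

For $p=0$, a cell with label $h$ follows every cell with label at most $h-N$, and precedes every cell with label at least $h+N$. So $\Phi(V_0)$ is within $N/L$ of $h/L$ on that cell. Likewise, $\Phi(V_1)$ is within $N/L$ of $(L+1-h)/L$. Thus $|\Phi(V_0)+\Phi(V_1)-1|\le(2N+1)/L$, and
$$\|V_0(U)+V_1(U)\|\to0\quad\text{as }L\to\infty.\tag{7}$$

*Step 2: the mechanisms.* Let $\nu_p$ be the law of $(\Phi^{-1}(U'),V_p(U))$. Apply (2) with the cell bases as boxes, and with the intervals $\Phi^{-1}((\tfrac{\ell-1}{n},\tfrac{\ell}{n}))$ truncated to one long period centered at zero. This gives laws $\mu(w_p,1)$ converging to $\nu_p$ in total variation. Their densities relative to $\gamma$ are uniformly bounded, so they also converge in the Wasserstein distance $W_2$. Given $a\in(0,1)$, choose $w_p$ with $W_2(\mu(w_p,1),\nu_p)\le a^2$.

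For $(Y,T)\sim\mu(w_p,1)$, let $u\mapsto(Y_p(u),aT_p(u))$ be the map given by (F1) for the law of $(Y,aT)$. Define
$$f_p(u)=\big(Y_p(u)+(2p-1)R\,\mathbf 1,\ aT_p(u)\big).$$
This is a convex-gradient SCM. We claim that
$$(Y_p(U),T_p(U))\to(\Phi^{-1}(U'),V_p(U))\quad\text{in }L^2\text{ as }a\to0.\tag{8}$$

Put $c_*=\mathbb E\langle U',\Phi^{-1}(U')\rangle$. Optimality and the $W_2$ bound give
$$\mathbb E\langle U',Y_p\rangle+a\,\mathbb E[U_mT_p]\ge c_*+a\,\mathbb E[U_mV_p]-O(a^2),\qquad\mathbb E\langle U',Y_p\rangle\le c_*+O(a^2).$$
So every weak limit point $(U,Y,T)$ of $(U,Y_p,T_p)$ satisfies $(Y,T)\sim\nu_p$, $\mathbb E\langle U',Y\rangle=c_*$ and $\mathbb E[U_mT]\ge\mathbb E[U_mV_p]$. By (F1), $Y=\Phi^{-1}(U')$.

It follows that $T$ and $V_p(U)$ have the same conditional law given $U'$. Since $V_p$ is increasing in $u_m$, uniqueness in the one-dimensional case of (F1) forces $T=V_p(U)$. Weak convergence of the joint laws with $U$, to a law concentrated on a graph over $U$, implies convergence in probability. This proves (8).

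*Step 3: the encoders.* The last coordinate of $X$ has mean zero and standard deviation $a$. After standardization, the conditional data are therefore a translate of $((\delta_jY_{p,j})_{j<m},T_p)$, where $\delta_j=\operatorname{Var}(X_j)^{-1/2}\to0$ as $R\to\infty$.

Apply Lemma 1 with $s=1$. For large $R$, part (b) with $\alpha=1$, $\beta=1/a$ and a common $\lambda$ gives A3 after latent rescaling. Part (a) gives $\|q_p(U)_m-T_p(U)\|\to0$.

*Step 4: the drift.* We have $q_1\circ D=q_0$, and $D$ preserves measure. By (8) and Step 3, taking $a$ small and then $R$ large makes
$$\|V_1(D(U))-V_0(U)\|\tag{9}$$
as small as we wish. Since $V_0(U)$ has no atoms, $\ell_1(D(U))=\ell_0(U)$ with probability as close to one as we wish. By (6), $D$ then sends each $Q_i$ into $Q_{\pi(i)}$, outside a set of total measure at most $2N/L$. For large $N$ and $L/N$, this gives $\|D(U)-S(U)\|\le\varepsilon$.

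Finally, let $S(u)=\mathbf 1-u$. By (8), both $Y_1(D(U))$ and $-Y_1(U)$ can be made arbitrarily close to $-\Phi^{-1}(U')$ in $L^2$. By (7)–(9), both $T_1(D(U))$ and $-T_1(U)$ can be made arbitrarily close to $V_0(U)$. Hence every $\mathrm{err}_j$ approaches $4$. ∎

### Proof of Theorem 2

*Step 1: the data.* By (F2), choose a large $N$ and a permutation $\pi$ of the $n=N^{m-1}$ grid subcubes $P_k$ of $(0,1)^{m-1}$ that approximates $S$. Use (2) with period one, with $J_k=((k-1)/n,k/n)$, and with bumps that are translates of a single function $b$. Assign $P_k$ to $J_k$ in $w_0$, and $P_{\pi(k)}$ to $J_k$ in $w_1$.

Given $\varepsilon'>0$, fix $\eta$ and $b$ so that, for $t$ uniform on a period, $\Phi(Y)$ misses its assigned cube with probability at most $\varepsilon'$. The functions $\kappa_A$ for the $N$ grid intervals $A$ sum to $N$. Hence
$$\int_0^1w_p(y,t)\,dt=\int_0^{1/n}\prod_{j<m}\sum_A\big(1+b(t)(\kappa_A(y_j)-1)\big)\,dt=1.\tag{10}$$

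Put $\delta=s^{-1/2}$. All limits below are taken as $s\to\infty$. For $(Y,T)\sim\mu(w_p,s)$, let $f_p=(\delta Y_p,T_p)$ be the map given by (F1) for the law of $(\delta Y,T)$. Lemma 1(b), with $\alpha=1/\delta$, $\beta=1$ and a common $\lambda$, gives A3 after latent rescaling for large $s$.

*Step 2: the mechanisms are nearly coordinatewise.* Let $B(u,y)=\int_{\Phi^{-1}(u)}^y(\Phi(z)-u)\,dz$. Since $0<\Phi'\le1/2$,
$$(u-\Phi(y))^2\le B(u,y)\le(\Phi^{-1}(u)-y)^2.$$
Also, $B(u,y)+uy$ is a function of $u$ plus a function of $y$. By (F1), the coupling defined by $f_p$ therefore minimizes
$$\mathbb E\Big[\delta\sum_{j<m}B(U_j,Y_j)+sB(U_m,T/s)\Big].$$

We construct a competitor. Given $\lfloor T\rfloor$, the law of $\{T\}$ tends to the uniform law in expected total variation. By (10), the conditional law of $Y$ tends to $\gamma$ in the same sense. Conditionally on $\lfloor T\rfloor$, couple $Y$ maximally with $\tilde Y\sim\gamma$, and independently draw a fresh copy $\tilde T$ of $T$.

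Then $\Phi(\tilde Y,\tilde T/s)$ is uniform on $Q$, $|T-\tilde T|\le1$, and $\|Y-\tilde Y\|\to0$. This competitor costs at most $\delta\|Y-\tilde Y\|^2+1/s$. Since $s\ge\delta$,
$$\big\|U-\Phi(Y_p,T_p/s)\big\|^2\le\|Y-\tilde Y\|^2+\frac1{\delta s}\to0.$$
Consequently,
$$(Y_p(U),T_p(U)/s)\to\Phi^{-1}(U)\quad\text{in }L^2\text{ for }p=0,1.\tag{11}$$
This proves conclusion 2.

*Step 3: the encoders preserve the layer.* Let $k(z)$ be the index of the interval containing $\{sz\}$. By Lemma 1(a), $s\,q_p(U)_m-T_p(U)\to0$ in probability. Since $\{T_p\}$ is asymptotically uniform, it lies in $J_{k(q_p(U)_m)}$ with probability tending to one. By (11), $U'$ and $\Phi(Y_p)$ lie in the same subcube with probability tending to one.

Apply these facts to $U$ with $p=0$, and to $D(U)$ with $p=1$. Both have the latent $Z=q_0(U)$. With probability at least $1-2\varepsilon'-o(1)$,
$$U'\in P_{k(Z_m)}\quad\text{and}\quad D(U)'\in P_{\pi(k(Z_m))}.\tag{12}$$
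Moreover, both $\Phi^{-1}(U_m)-Z_m$ and $\Phi^{-1}(D(U)_m)-Z_m$ tend to zero in $L^2$.

Choose $N$ large, then $\varepsilon'$ small, then $s$ large. Conclusion 1 follows. So does conclusion 3, with $G(z)=(\Phi^{-1}(c_{k(z)}),z)$, where $c_k$ is the center of $P_k$. If $S(u')=\mathbf 1-u'$, then conclusion 1 and (11) make $\|Y_1(D(U))+Y_1(U)\|$ arbitrarily small. This gives the final claim. ∎

### Proof of Corollary 1

Keep $f_0$ from Theorem 2, applied with accuracy $\varepsilon_0$, and set $f_1=\Phi^{-1}$. The encoder of $\gamma$ is the identity, so $\hat X=Z$. For $j<m$, the variable $Z_j$ is centered and independent of $Z_m$. Conclusion 3 then gives $|\mathbb E[Z_j\Phi^{-1}(U_j)]|\le\varepsilon_0$. The error is at least $(m-1)(2-2\varepsilon_0)$, and $\varepsilon_0$ is arbitrary. ∎

### Proof of Theorem 3

*Step 1: covariance as an integrated risk.* Write $f=\nabla\varphi$ with $\varphi$ convex on $Q$, and let $\varphi^*$ be its convex conjugate. Set
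$$\Delta(u,x)=\varphi(u)+\varphi^*(x)-\langle u,x\rangle\ge0,$$
so that $\Delta(U,X)=0$. Both $\varphi(U)$ and $\varphi^*(X)$ are integrable, since they have affine lower bounds and an integrable sum.

Let $u_\sigma=f^{-1}\circ\Psi_\sigma^{-1}$ and $\hat U_\sigma=u_\sigma(X+\sigma\xi)$. The pairs $(U,\Psi_\sigma(X))$ and $(\hat U_\sigma,X+\sigma\xi)$ have the same law. In particular, $\hat U_\sigma$ is uniform on $Q$, and
$$\mathbb E\langle U,M_\sigma(\Psi_\sigma(X))\rangle=\mathbb E\langle\hat U_\sigma,M_\sigma(X+\sigma\xi)\rangle=\mathbb E\langle\hat U_\sigma,X\rangle.$$

By (1),
$$\frac{d}{d\sigma}\,\frac{\Psi_\sigma(X)-X}{\sigma}=\frac{X-M_\sigma(\Psi_\sigma(X))}{\sigma^2}.$$
The quotient $(\Psi_\sigma(X)-X)/\sigma$ is bounded in $L^2$ and tends to $Z$ as $\sigma\to\infty$. It tends to zero in $L^2$ as $\sigma\to0$, because convolution decreases Fisher information, so the velocity in (1) has $L^2$ norm $O(\sigma)$.

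Take the inner product with $U$ and integrate. Since $\mathbb E\varphi(\hat U_\sigma)=\mathbb E\varphi(U)$, we obtain
$$\mathbb E\langle U,Z\rangle=\int_0^\infty\mathbb E\,\mathcal R_\sigma(X)\,\frac{d\sigma}{\sigma^2},\qquad\mathcal R_\sigma(x):=\mathbb E\,\Delta\big(u_\sigma(x+\sigma\xi),x\big)\ge0.\tag{13}$$

*Step 2: a two-point bound.* Call a pair $(x,\tilde x)$ *good* if $d=|x-\tilde x|$ satisfies $\mathbb P(|X-x|\le d)\ge1/2$. We claim that, for a good pair,
$$\mathcal R_\sigma(x)+\mathcal R_\sigma(\tilde x)\ge0.003\,d\quad\text{for all }\sigma\ge d.\tag{14}$$

For a unit vector $e$ and a number $b$, both depending only on the pair,
$$\Delta(u,x)+\Delta(u,\tilde x)\ge|\Delta(u,x)-\Delta(u,\tilde x)|=d\,|\langle u,e\rangle-b|.\tag{15}$$
Let $A=\{z:|\langle u_\sigma(z),e\rangle-b|\le0.01\}$ and $P_x=\mathcal N(x,\sigma^2I)$. By (F3),
$$\mathbb P(X+\sigma\xi\in A)\le0.02\sqrt2<0.03.$$

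Suppose that $P_x(A)\ge\Phi(-1/2)$. The Neyman–Pearson lemma then gives $P_y(A)\ge\Phi(-3/2)>0.066$ whenever $|y-x|\le\sigma$. Because the pair is good, this implies $\mathbb P(X+\sigma\xi\in A)>0.033$, a contradiction. Hence $P_x(A)<\Phi(-1/2)$.

The measure $\min(P_x,P_{\tilde x})$ has total mass $2\Phi(-d/(2\sigma))\ge2\Phi(-1/2)$. It therefore gives $A^c$ mass at least $\Phi(-1/2)>0.3$. Integrating (15) at $u=u_\sigma(z)$ over $A^c$ against this measure proves (14).

*Step 3: averaging over pairs.* Let $\tilde X$ be an independent copy of $X$. Given $X$, the distance $|X-\tilde X|$ is at least its conditional median with probability at least $1/2$. So $(X,\tilde X)$ is good with probability at least $1/2$. Since $\int_d^\infty d\cdot\sigma^{-2}\,d\sigma=1$, equations (13) and (14) give
$$2\,\mathbb E\langle U,Z\rangle=\mathbb E\int_0^\infty\big(\mathcal R_\sigma(X)+\mathcal R_\sigma(\tilde X)\big)\frac{d\sigma}{\sigma^2}\ge\frac{0.003}{2}.$$
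Thus $\mathbb E\langle U,Z\rangle\ge0.00075>1/1500$. ∎

### Proof of Corollary 2

(a) The lower bound is Theorem 3. For the upper bound, take $f_0$ from Theorem 2. Since $\Phi$ is a contraction, $U'$ is within $\varepsilon$ in $L^2$ of a function of $Z_m$. Hence $\mathbb E\langle U',Z'\rangle\le\varepsilon\sqrt m$. By (F1),
$$\mathbb E[U_mZ_m]\le\mathbb E[U_m\Phi^{-1}(U_m)]=\frac1{2\sqrt\pi}.$$
Now let $\varepsilon\to0$.

(b) Let $Z=q_0(U)=q_1(D(U))$. Apply Theorem 3 to $f_0$ and to $f_1$, using that $D(U)$ is uniform and $\mathbb EZ=0$. This gives
$$\frac1{750}\le\mathbb E\langle U+D(U)-\mathbf 1,Z\rangle\le\sqrt m\,\|D(U)-(\mathbf 1-U)\|.\qquad∎$$
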